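# Finding an Approximate Limit Cycle of BSREM or OS-EM Is PPAD-Complete for Three or More Lattice Views

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ahn and Fessler (2003) wrote down equations for the limit cycle of an unrelaxed ordered subsets (OS) algorithm and for the limit of relaxed OS expectation-maximization (OS-EM). We ask how hard these equations are to solve. We treat Poisson data with positive backgrounds, measured along a fixed set of lattice directions (views) divided into two or more equal subsets. For any such scanner with at least three views, and any constant rational stepsize in (0, 1], finding a limit cycle of OS-EM or block sequential regularized EM (BSREM) to a sufficiently small constant accuracy is PPAD-complete. This holds with bounded counts and exactly balanced subsets. With two views the problem is a concave program. The equations of relaxed OS-EM define a concave program when each subset has one view. With more views per subset, arbitrarily small variations in detector efficiency make them PPAD-complete, and for some data the relaxed iterates fail to converge from almost every starting image. The negative results concern worst-case data.**

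***Index Terms*—Computational complexity, emission tomography, image reconstruction, limit cycle, ordered subsets.**

## I. Introduction

MAXIMUM-likelihood (ML) reconstruction in emission tomography is a concave optimization problem, but a large one. Ordered subsets (OS) algorithms such as OS-EM [2] reduce its cost by visiting the data in blocks. With a constant stepsize they usually miss the ML image and appear to settle into a limit cycle, which is accepted as an inexpensive substitute.

Diminishing stepsizes were introduced to remove the cycle in the row-action ML algorithm [3] and in BSREM [4]. Ahn and Fessler [1] proved global convergence for a modified BSREM and for relaxed OS separable paraboloidal surrogates (OS-SPS). Later work admits certain subiteration-dependent preconditioners [5].

Two systems of equations in [1] describe what happens outside the scope of those theorems. The first, in [1, Sec. II-B], describes the limit cycle for a constant stepsize. The second, [1, eq. (30)], describes the limit of a relaxed algorithm whose scaling depends on the subset, as it does in OS-EM. Ahn and Fessler observe that both generally differ from the optimality conditions. This leaves open whether they are the optimality conditions of some other concave problem, or can be solved efficiently by any method.

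For the algebraic reconstruction technique, the cycle solves a linear system [6]. Byrne [7] surveys the multiplicative methods, for which much less is known. The closest negative result that we know is due to Baillon, Combettes, and Cominetti [8]: no universal functional is minimized by the cycles of projections onto three or more convex sets. That result is no obstacle to computation, since those cycles are fixed points of averaged maps. For two marginals, iterative scaling has a variational description [9]. Unmatched backprojectors can make linear iterations diverge [10], but the limiting equations remain linear. Reconstruction of binary images becomes NP-complete at three lattice directions [11]; there the difficulty comes from integrality, which is absent here.

In this paper we classify both systems for all planar lattice scanners with equal subsets and positive backgrounds. Each case is either a concave program or complete for PPAD [12], the class that captures the computation of Nash equilibria [13]. Unless all of PPAD is solvable in polynomial time, the limit cycle is therefore harder to find, in the worst case, than the ML image that it replaces.

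We reduce from the Pure-Circuit problem [14]. The link between multiplicative dynamics and games is classical [15]. Smale [16] embedded arbitrary dynamics in competitive systems, and Codenotti *et al.* [17] encoded games in Leontief economies. Our rings are the switching components of discrete tomography. The new ingredient is a three-pixel coupler that turns a small scaling mismatch into an arbitrary one-way interaction.

Section II formulates the problem. Section III constructs the hard data, and Section IV presents the results. The appendices contain the main proofs.

## II. Emission Tomography Problem

### A. Measurement Model

A *view* is a nonzero integer linear form on $\mathbb Z^2$. A *scanner* is a fixed set of $MV$ pairwise nonproportional views, divided into $M\ge2$ subsets of $V\ge1$ views each. The image is a square grid of $p$ pixels. The bins, or *lines*, are the nonempty level sets of the views on this grid, and $S_m$ denotes the lines of subset $m$.

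An instance consists of the grid and, for each line $i$, an integer count $y_i$, an integer background $r_i$, and a rational efficiency $e_i$, with

$$1\le y_i,r_i\le Y,\qquad 1\le e_i\le2 .$$

The system matrix has $a_{ij}=e_i$ if pixel $j$ lies on line $i$, written $j\in i$, and $a_{ij}=0$ otherwise. The efficiencies are *uniform* if all $e_i=1$. The log-likelihood is $\Phi=\sum_mf_m$, where

$$f_m(\lambda)=\sum_{i\in S_m}\big(y_i\log l_i(\lambda)-l_i(\lambda)\big),\qquad l_i(\lambda)=r_i+\sum_ja_{ij}\lambda_j. \tag{1}$$

### B. OS Algorithms

Let $s_{mj}=\sum_{i\in S_m}a_{ij}$ and

$$u_{mj}(\lambda)=\frac{1}{s_{mj}}\frac{\partial f_m}{\partial\lambda_j}=\sum_{i\in S_m}\frac{a_{ij}}{s_{mj}}\left(\frac{y_i}{l_i(\lambda)}-1\right). \tag{2}$$

For stepsizes $\alpha_n\in(0,1]$, we study

$$\lambda_j^{n,m}=\lambda_j^{n,m-1}\big(1+\alpha_nu_{mj}(\lambda^{n,m-1})\big),\qquad m=1,\dots,M, \tag{3}$$

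where $\lambda^{n,0}=\lambda^n$ and $\lambda^{n+1}=\lambda^{n,M}$. Every factor in (3) is positive. We call the iteration *relaxed* if $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

For $\alpha_n=1$, (3) is OS-EM. For uniform efficiencies, $s_{mj}=V$, so the subsets are exactly balanced. Then (3) is the unregularized modified BSREM of [1, eqs. (21), (22), (24)], with the upper bound $U$ large enough to be inactive.

### C. Limit Cycles

For $\lambda\ge0$, let $\lambda^{(0)}=\lambda,\dots,\lambda^{(M)}=T_\alpha(\lambda)$ be the subiterates of one iteration with stepsize $\alpha$. Define the *growth rate*

$$g_j^\alpha(\lambda)=\frac1\alpha\left[\prod_{m=1}^M\big(1+\alpha u_{mj}(\lambda^{(m-1)})\big)-1\right],\qquad g_j^0(\lambda)=\sum_{m=1}^Mu_{mj}(\lambda). \tag{4}$$

It is a smooth rational function of $\alpha\in[0,1]$ and $\lambda\ge0$, and $T_\alpha(\lambda)_j=\lambda_j(1+\alpha g_j^\alpha(\lambda))$. We call $\lambda\ge0$ an *$\epsilon$-cycle* if

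$$g_j^\alpha(\lambda)\le\epsilon\ \text{ for all }j,\qquad g_j^\alpha(\lambda)\ge-\epsilon\ \text{ whenever }\lambda_j>0. \tag{5}$$

A *cycle* is a $0$-cycle. For $\alpha>0$, a cycle solves the limit cycle equations of [1]. For $\alpha=0$, it solves [1, eq. (30)] with the OS-EM scaling. The inequality at zero pixels is the saturation condition of [15]. It discards fixed points that positive iterates cannot converge to; without it, $\lambda=0$ would always qualify.

*Lemma 1:* Fix a scanner and a rational $\alpha\in[0,1]$.

(i) If $\lambda^0>0$, $\alpha_n\to\alpha$, $\sum_n\alpha_n=\infty$, and $\lambda^n$ converges, then the limit is a cycle.

(ii) Cycles exist, and finding an $\epsilon$-cycle for rational $\epsilon>0$ is in PPAD.

*Proof:* The product $\lambda_j^n=\lambda_j^0\prod_{k<n}(1+\alpha_kg_j^{\alpha_k}(\lambda^k))$ tends to infinity if the limiting growth rate is positive, and to zero if it is negative. This proves (i).

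Since $l_i\ge\lambda_j$ for $j\in i$,

$$\lambda_ju_{mj}(\lambda)\le Y-\lambda_j. \tag{6}$$

Hence $\lambda_j^{(m)}\le\max\{\lambda_j^{(m-1)},Y\}$, and $g_j^\alpha\le0$ when $\lambda_j\ge Y$. Let $\mathcal P$ be the projection onto $\mathcal C=[0,2Y]^p$. By Brouwer's theorem, $\lambda\mapsto\mathcal P(\lambda+g^\alpha(\lambda))$ has a fixed point in $\mathcal C$, and this point is a cycle.

For polynomial-time computable self-maps of boxes whose Lipschitz constants have polynomial bit length, finding a point moved by at most $\epsilon'$ in the maximum norm is in PPAD [18, Sec. 2]. This applies here: since $l_i\ge1$ and $M$ is fixed, $g^\alpha$ has a Lipschitz constant $\Lambda$ on $\mathcal C$ that is polynomial in $p$ and $Y$. For $\epsilon'\le1/2$, such a point has $g_j^\alpha\le\epsilon'$ for all $j$, and $g_j^\alpha\ge-\epsilon'$ whenever $\lambda_j>\epsilon'$. Setting its other coordinates to zero gives a $(1+\Lambda)\epsilon'$-cycle. ∎

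## III. Limit Cycles That Encode Games

### A. Games

A *game* is an affine map $\phi(x)=Bx+h$ on $\mathbb R^d$ with integer coefficients. We require the absolute row and column sums of $B$, and the numbers $|h_k|$, to be at most 6. A *$\delta$-equilibrium* is a point $x\in[0,1+\delta]^d$ such that

$$x_k<1-\delta\ \Rightarrow\ \phi_k(x)\le\delta,\qquad x_k>\delta\ \Rightarrow\ \phi_k(x)\ge-\delta. \tag{7}$$

One may read $x_k$ as the probability that player $k$ takes the first of two actions, and $\phi_k$ as the advantage of that action. The matrix $B$ need not be symmetric, whereas the Hessian of every $f_m$ is symmetric and negative semidefinite. The construction must overcome this difference.

Fix rationals $\sigma\in(0,1/2]$ and $\delta\in(0,1/10]$. We shall choose, in order, a rational $\tau>1$ close to 1 and positive integers $K,L,Z,W,R$. Each may depend on the scanner, $\alpha$, and the earlier constants. *None depends on the game or on $d$.* Section III-C derives from $\tau$ two rationals $\gamma\ne\theta$ close to 1. Let $K$ be a common denominator of these, and define the integer matrices

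$$G=K(I+B),\qquad H=K(\gamma I+\theta B). \tag{8}$$

### B. Rings and Couplers

Choose a view $\xi$ in subset 1, a view $\eta$ in subset 2, and a third view called the *bus view*. If $V=1$, take the bus view from subset 3. The following pixels are called *live*.

*1) Rings:* Each player $k$ has a ring of $2L$ pixels, numbered modulo $2L$. Consecutive pixels share a line, alternately of view $\xi$ and of view $\eta$. The ring is *ideal with value $x_k$* if its even pixels equal $x_k$ and its odd pixels equal $1-x_k$.

*2) Couplers:* Each player $v$ has three further pixels $z_1,z_2,z_3$; we use the same symbols for their values. They lie on four lines:

- Line 0 is in the bus view. It contains $z_1$ and $|G_{vk}|$ pixels of each ring $k$.
- Line 1 is in view $\xi$. It contains $z_1$ and $z_2$.
- Line 2 is in view $\eta$. It contains $z_2$ and $z_3$.
- Line 3 is in the bus view. It contains $z_3$ and $|H_{vk}|$ pixels of each ring $k$.

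Lines 0 and 3 are *buses*, and their ring pixels are *taps*. We use even taps for positive coefficients and odd taps for negative ones. The number of taps per ring is bounded, so for a constant $L\ge2$ they can be placed at mutual cyclic distance at least three.

The lines listed so far are *shared*. Any other line through a live pixel is *private*. All remaining lines and pixels are *dead*. Appendix A places this design in a grid of polynomial size, with no unintended incidences and with a dead line through every dead pixel.

Each shared line has a target $t_i$ and a residual $\rho_i$. The residual is $t_i$ minus the sum of the live values on the line, except that $z_2$ is counted with a factor $\gamma$ on line 2. Ring lines have target 1. The coupler targets are chosen so that, for ideal rings,

$$\begin{aligned}
\rho_0&=Z-z_1-K\big(x_v+\phi_v(x)\big), &\rho_1&=2Z-z_1-z_2,\\
\rho_3&=Z-z_3-K\big(\gamma x_v+\theta\phi_v(x)\big), &\rho_2&=(1+\gamma)Z-\gamma z_2-z_3 .
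\end{aligned} \tag{9}$$

By (8), this is achieved by bus targets equal to $Z$ plus a bounded integer that does not depend on $Z$.

We shall make the growth rates nearly proportional to an affine map $F$ of the live values. For a ring pixel $j$ with ring lines $i,i'$, and for a coupler, set

$$\begin{gathered}
F_j=W(\rho_i+\rho_{i'})+\rho_{\mathrm{bus}(j)},\\
F_{z_1}=\rho_0+\rho_1,\qquad F_{z_2}=\chi(\rho_1+\theta\rho_2),\qquad F_{z_3}=\rho_2+\rho_3.
\end{gathered} \tag{10}$$

The bus term is zero if $j$ is not a tap, and $\chi$ is given in Table I.

*Lemma 2:* Suppose that all ring pixels are within $\iota\ge0$ of their ideal values for $x$, and that $|F_j|\le\iota$ at all coupler pixels. Then

$$\sum_{j\in\text{ring }k}(-1)^jF_j=\kappa\,\phi_k(x)+O(\iota),\qquad \kappa=\frac{K^2(\theta-\gamma)^2}{2(1+\gamma\theta)}>0, \tag{11}$$

with an implied constant independent of $Z$, $W$, and the game.

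*Proof:* The ring residuals cancel in the alternating sum, leaving $\sum_v(G_{vk}\rho_{v,0}+H_{vk}\rho_{v,3})$. For coupler $v$, the following equalities hold up to $O(\iota)$. From (10),

$$\rho_2=-\rho_3,\qquad \rho_1=\theta\rho_3,\qquad \rho_0=-\theta\rho_3.$$

From (9),

$$K(\theta-\gamma)\phi_v(x)=\gamma(\rho_0-\rho_1)+\rho_2-\rho_3=-2(1+\gamma\theta)\rho_3.$$

The alternating sum is therefore $\sum_v(H-\theta G)_{vk}\rho_{v,3}+O(\iota)$, because the column sums of $G$ are bounded. Now use $H-\theta G=-K(\theta-\gamma)I$. ∎

### C. Sources of the Scaling Mismatch

The constant $\gamma$ compares how lines 1 and 2 *measure* the pixel $z_2$. The constant $\theta$ compares how they *update* it. For a matched projector and backprojector these would agree, and $\kappa$ would vanish.

In OS-EM, nonuniform efficiencies separate the two constants. BSREM uses the same scaling *function* in every subiteration, but it evaluates that function at a point that moves around the cycle. An arbitrarily small oscillation of $z_2$ then has the same effect.

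To produce the oscillation, we give each shared or private line a nominal value $c_i$ of the ratio $y_i/l_i$. For $\alpha>0$, let $c(b)=1+V(b-1)/\alpha$. With uniform efficiencies, a subiteration multiplies a pixel by $b$ if one of its lines has ratio $c(b)$ and the others have ratio 1. We take $c_i=e_i=1$ except as listed in Table I.

**TABLE I. Settings for Each Coupler**

| Case | Exceptional lines | $\gamma$ | $\theta$ | $\chi$ |
|---|---|---|---|---|
| I: $\alpha>0$, $V\ge2$ | One private line of $z_2$ in $S_1$ has ratio $c(\tau)$, and one in $S_2$ has ratio $c(1/\tau)$. | $\tau$ | $\tau^2$ | $1/\tau$ |
| II: $\alpha>0$, $V=1$, $M\ge3$ | Line 1 has ratio $c(\tau)$. The private lines of $z_1$ in $S_2$ and of $z_2$ in $S_3$ have ratio $c(1/\tau)$. | $\tau$ | $1$ | $1$ |
| III: $\alpha=0$, $V\ge2$ | One private line of $z_2$ in $S_1$ has efficiency $1+V(\tau-1)$. | $1$ | $\tau$ | $1/\tau$ |

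Let $b_{mj}$ be the factor by which subiteration $m$ multiplies live pixel $j$ when all ratios are nominal. In every case, $\prod_mb_{mj}=1$.

Choose $\tau$ so close to 1 that $|c_i-1|\le\sigma/(8MV)$, that $e_i\le1+\sigma$, and that

$$C=\begin{bmatrix}2&1&0\\ \chi&\chi(1+\gamma\theta)&\chi\theta\\0&\gamma&2\end{bmatrix}\quad\text{satisfies}\quad \Delta'C\Delta\ge\tfrac12\|\Delta\|^2\ \ \forall\Delta\in\mathbb R^3. \tag{12}$$

The last condition can be met because, at $\tau=1$, $C$ is symmetric with least eigenvalue $2-\sqrt2$.

### D. Counts and Backgrounds

Give ring lines the weight $w_i=W$. Give coupler lines the weight $w_i=1$, except that line 1 has weight $\tau$ in Case II. The data are

$$\begin{array}{lll}
r_i=c_iR/w_i, & y_i=c_i(r_i+t_i) & \text{on shared lines},\\
r_i=R^2, & y_i=c_iR^2 & \text{on private lines},\\
r_i=R, & y_i=(1-\sigma)R & \text{on dead lines}.
\end{array} \tag{13}$$

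We take $Z$ and $R$ divisible enough to make these numbers integers. They are bounded by a constant $Y$. For large $R$, shared and private lines satisfy $|y_i/r_i-1|\le\sigma/(4MV)$.

## IV. Results

Table II gives the classification for the scanners of Section II-A.

**TABLE II. Complexity of Finding an $\epsilon$-Cycle**

| Algorithm | Concave program (Theorem 2) | PPAD-complete (Theorem 1) |
|---|---|---|
| Constant stepsize, $0<\alpha\le1$ | Two views | Three or more views, even with uniform efficiencies |
| Relaxed, $\alpha=0$ | One view per subset, or uniform efficiencies | Two or more views per subset, with efficiencies in $[1,1+\sigma]$ |

In the hard cases, the accuracy $\epsilon$ and the count bound $Y$ are constants. They depend on the scanner, $\alpha$, and $\sigma$, but not on the image size. Hardness concerns finding *any* $\epsilon$-cycle, stable or not, by *any* algorithm. For $\alpha<1$ it persists, for cycles in $\mathcal C$, under a sufficiently small fixed quadratic roughness penalty (Corollary 1). Such a penalty makes the objective strictly concave [1, Lemma 1].

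Relaxation also does not ensure that OS-EM has a limit. If $V\ge2$, there is an instance with efficiencies in $[1,1+\sigma]$ on which every relaxed stepsize sequence fails to give convergence from almost every positive starting image (Theorem 3). This statement uses no complexity assumption.

The results also separate the two algorithm families of [1]. Unregularized OS-SPS projects $\lambda+\alpha D\nabla f_m(\lambda)$ onto a box, where $D$ is the constant diagonal matrix with

$$d_j^{-1}=\frac1M\sum_i\frac{a_{ij}}{y_i}\sum_ka_{ik}.$$

Our hard data satisfy $y_i\le2r_i$, so $y_i/l_i^2\le4/y_i$. The Cauchy–Schwarz inequality then gives $0\preceq-\nabla^2f_m\preceq4MD^{-1}$. For $0<\alpha\le1/(4M)$, one iteration is thus a composition of $2M$ firmly nonexpansive maps in the $D^{-1}$ norm. By the standard theory of averaged maps [19], the iterates converge to a fixed point $\lambda^*$ of this composition, and

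$$\|\lambda^{n+1}-\lambda^n\|_{D^{-1}}^2\le\frac{2M}{n+1}\|\lambda^0-\lambda^*\|_{D^{-1}}^2 .$$

So OS-SPS approximately solves its own limit cycle equations in polynomially many iterations. On the same data and at the same stepsize, solving those of BSREM is PPAD-complete.

## V. Conclusion

We classified the limiting equations of BSREM and OS-EM for lattice scanners with equal subsets and positive backgrounds. The convergence theory of [1] combines diminishing stepsizes with subiteration-independent scaling. For multiplicative updates with at least two views per subset, dropping either ingredient replaces a concave program by a PPAD-complete problem.

These are worst-case results. The hard data are dominated by background, and the constants are far from clinical values. We have not treated zero backgrounds, strong regularization, or random data drawn from a correctly specified model. It would be useful to know whether any of these makes the limit cycle easy to compute.

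## Appendix A

This appendix places the design in a grid.

*Lemma 3:* In polynomial time, one can place the live pixels in a grid of width $O(d^4)$ so that

(i) two live pixels share a line only as prescribed in Section III-B;

(ii) every dead pixel lies on a dead line.

*Proof:* Use $(\xi,\eta)$ as coordinates. Every other view is proportional to $\eta-\nu\xi$ for its own nonzero rational $\nu$. Let $\nu_0$ correspond to the bus view.

Each live pixel has a $\xi$-line $P$ and an $\eta$-line $Q$ in the design, and this pair determines it. Call any pair $(P,Q)$ of such lines a *crossing*, whether live or not. Each $P$ and each $Q$ contains at most one pixel that lies on a bus.

Give each $P$ an indeterminate offset $\xi_P$, and each bus $i$ an indeterminate $\zeta_i$. If $Q$ contains a pixel $(P,Q)$ of bus $i$, set $\eta_Q=\zeta_i+\nu_0\xi_P$. Otherwise let $\eta_Q$ be a new indeterminate. All prescribed incidences now hold, and distinct $\xi$-lines or $\eta$-lines have formally distinct offsets.

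Suppose that distinct crossings $(P,Q)$ and $(P',Q')$ formally share a line of view $\eta-\nu\xi$, that is,

$$\eta_Q-\eta_{Q'}=\nu(\xi_P-\xi_{P'}).$$

Then $Q\ne Q'$. The right side involves only $\xi$ indeterminates, so $Q$ and $Q'$ contain pixels $(P_1,Q)$ and $(P_2,Q')$ of the same bus. Thus $\nu_0(\xi_{P_1}-\xi_{P_2})=\nu(\xi_P-\xi_{P'})$, which leaves two possibilities:

- $\nu=\nu_0$, and the crossings are these two bus pixels.
- $\nu=-\nu_0$, and the crossings are $(P_2,Q)$ and $(P_1,Q')$. Neither is live, because two pixels of one bus have no common neighbor in a ring or coupler.

This proves (i) formally. It also shows that the bus-view line of a dead crossing is dead. A point that is not a crossing has a dead $\xi$-line or $\eta$-line, so (ii) follows.

It remains to keep $O(d^4)$ nonzero linear forms nonzero under substitution. Assign the indeterminates one at a time. Each form forbids at most one value of its last indeterminate, so integers of size $O(d^4)$ suffice. Finally, scale by a constant to make all live positions integral, and translate them into a square grid. ∎

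## Appendix B

This appendix proves hardness. We first pass from (5) to the affine map $F$, and then from $F$ to the game.

*Lemma 4:* For sufficiently large $R$, every $R^{-2}$-cycle of (13) vanishes at the dead pixels. Its live values are bounded independently of $R$ and the game, and they satisfy

$$F_j\le1/W\ \text{ for all live }j,\qquad F_j\ge-1/W\ \text{ whenever }\lambda_j>0. \tag{14}$$

*Proof:* Implied constants may depend on everything chosen before $R$, but not on the game. Write $u_m=u_{mj}(\lambda^{(m-1)})$, and $q_i=y_i/l_i(\lambda^{(m-1)})$ for $i\in S_m$. Always $q_i\le y_i/r_i$.

First let $j$ be dead. It lies on a dead line, and each such line contributes at most $-\sigma/(2V)$ to $\sum_mu_m$. Its shared and private lines contribute at most $\sigma/(4V)$ in total. Hence $\sum_mu_m\le-\sigma/(4V)$. Using $1+t\le e^t$ in (4), and $e^{-t}-1\le-t/2$ on $[0,1]$, we get $g_j^\alpha\le-\sigma/(8V)$. So $\lambda_j=0$ for large $R$, and the pixel is zero in every subiterate.

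Next let $j$ be live. For a line $i\in S_m$ through $j$, put $\omega_{ij}=a_{ij}/(s_{mj}b_{mj})$. Since $\prod_mb_{mj}=1$,

$$1+\alpha g_j^\alpha=\prod_{m=1}^M\Big(1+\alpha\sum_{i\in S_m,\ i\ni j}\omega_{ij}(q_i-c_i)\Big), \tag{15}$$

with positive factors. For $\alpha=0$ we have instead $g_j^0=\sum_{i\ni j}\omega_{ij}(q_i-c_i)$. If $\lambda_j>0$, then (5) and $1+t\le e^t$ give, in either case,

$$\sum_{i\ni j}\omega_{ij}(q_i-c_i)\ge-2R^{-2}.$$

By (13), each $q_i-c_i$ is at most $O(1/R)$. Therefore $q_i=c_i+O(1/R)$ on every line through $j$. On a shared line through $j$,

$$l_i=y_i/q_i=(r_i+t_i)\big(1+O(1/R)\big)=r_i+O(1).$$

So pixel $j$ is $O(1)$ in the subiterate measured by that line. Its factors are $b_{mj}+O(1/R)$, so it is $O(1)$ in every subiterate.

Each line contains a bounded number of live pixels. It follows that $q_i=c_i+O(1/R)$ on all shared and private lines, and that

$$\lambda_j^{(m)}=b_{1j}\cdots b_{mj}\lambda_j+O(1/R).$$

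By Table I, a shared line measures each of its live pixels as $\lambda_j+O(1/R)$, except that line 2 measures $z_2$ as $\gamma z_2+O(1/R)$. Consequently, $q_i-c_i=w_i\rho_i/R+O(R^{-2})$ on shared lines, and $q_i-c_i=O(R^{-2})$ on private lines. Expanding (15) gives

$$VR\,g_j^\alpha=\sum_{\text{shared }i\ni j}V\omega_{ij}w_i\rho_i+O(1/R). \tag{16}$$

On shared lines, $V\omega_{ij}=1$ with the following exceptions:

- In Case I, it is $1/\tau$ for $z_2$ on line 1, and $\tau$ for $z_2$ on line 2.
- In Case II, it is $1/\tau$ for both pixels of line 1, which cancels the weight $w_i=\tau$.
- In Case III, it is $1/\tau$ for $z_2$ on line 1.

In every case the sum in (16) equals $F_j$. Thus (5) implies (14) for large $R$. ∎

*Lemma 5:* Choose $Z$ sufficiently large, and then $W$ sufficiently large. Suppose that nonnegative live values satisfy (14), and let $x_k$ be the value of pixel 0 of ring $k$. Then all coupler pixels are positive, all ring pixels are within $\delta/2$ of their ideal values, and $x$ is a $\delta$-equilibrium.

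*Proof:* Let $\bar t>0$ be an upper bound on the bus targets. A positive ring pixel satisfies

$$-1/W\le F_j\le2W(1-\lambda_j)+\bar t.$$

So all ring values lie in $[0,1+\delta]$ once $W$ is large compared with $Z$.

For one coupler, let $\Delta=(Z-z_1,Z-z_2,Z-z_3)'$. Its three components of $F$ equal $C\Delta+E$, where $E$ depends only on the taps and is bounded independently of $Z$ and $W$. By (14), $\Delta_aF_{z_a}\le|\Delta_a|/W$ for $a=1,2,3$; if $z_a=0$, this uses $\Delta_a=Z>0$. Hence (12) gives

$$\|\Delta\|\le2\big(\|E\|+\sqrt3\big).$$

Take $Z$ larger than this bound. Then all coupler pixels are positive, so $|F_{z_a}|\le1/W$. The bus residuals are also bounded independently of $W$.

For one ring, (14) gives $(\lambda_j-\frac12)F_j\ge-1/W$ at each pixel. Summing and using (10),

$$-\frac{2L}{W}\le\sum_j\big(\lambda_j-\tfrac12\big)F_j=-W\sum_{\text{ring lines }i}\rho_i^2+O(1).$$

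Each ring residual is therefore $O(W^{-1/2})$. So each ring pixel is within $O(W^{-1/2})$ of its ideal value, and this is at most $\delta/2$ for large $W$. Lemma 2 yields

$$\sum_{j\in\text{ring }k}(-1)^jF_j=\kappa\phi_k(x)+O(W^{-1/2}).$$

If $x_k<1-\delta$, all odd pixels are positive, and the left side is at most $2L/W$ by (14). If $x_k>\delta$, all even pixels are positive, and it is at least $-2L/W$. This gives (7) for large $W$. ∎

*Theorem 1:* Fix a scanner, a rational $\alpha\in[0,1]$, and $\sigma>0$. Suppose that either $\alpha>0$ and $MV\ge3$, or $\alpha=0$ and $V\ge2$. There are constants $Y$ and $\epsilon>0$ such that finding an $\epsilon$-cycle is PPAD-complete on instances with

$$1\le y_i,r_i\le Y,\qquad |y_i/r_i-1|\le\sigma,\qquad 1\le e_i\le1+\sigma.$$

If $\alpha>0$, the efficiencies may be required to be uniform.

*Proof:* Membership is Lemma 1. For hardness, we may decrease $\sigma$ to a rational at most $1/2$.

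An instance of Pure-Circuit consists of nodes, each of which is the output of exactly one gate. A solution assigns $0$, $1$, or $\bot$ to each node, subject to these rules:

- NOT maps input 0 to output 1, and input 1 to output 0.
- NOR outputs 1 if both inputs are 0, and outputs 0 if either input is 1.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete, even if every node is the input of exactly one gate [14, Cor. 2.3].

Introduce one player per node. For inputs $a,a'$ and outputs $v,v'$, define

$$\begin{array}{ll}
\text{NOT:}&\phi_v=1-2x_a,\\
\text{NOR:}&\phi_v=1-2x_a-2x_{a'},\\
\text{PURIFY:}&\phi_v=3x_a-1,\quad\phi_{v'}=3x_a-2.
\end{array}$$

This is a game in the sense of Section III-A. Given a $1/10$-equilibrium, decode $x_k\le1/10$ as 0, $x_k\ge9/10$ as 1, and other values as $\bot$. By (7), $\phi_k\ge1/2$ forces the value 1, and $\phi_k\le-1/2$ forces the value 0. Whenever a gate prescribes an output value, the corresponding $\phi_k$ has the correct sign and magnitude at least $3/5$. For PURIFY, we also always have $\phi_v\ge1/2$ or $\phi_{v'}\le-1/2$. So all gates are satisfied.

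Construct the instance (13) for this game with $\delta=1/10$. This takes polynomial time by Lemma 3. Set $\epsilon=R^{-2}$. By Lemmas 4 and 5, every $\epsilon$-cycle yields a solution of the circuit. ∎

*Corollary 1:* In Theorem 1, suppose that $\alpha<1$. Subtract $\frac{\beta}{2M}\sum(\lambda_j-\lambda_k)^2$ from each $f_m$, where the sum is over horizontally or vertically adjacent pairs, and keep $u_{mj}=s_{mj}^{-1}\partial f_m/\partial\lambda_j$. There is $\beta_0>0$, independent of the image size, such that finding an $\epsilon$-cycle in $\mathcal C$ is PPAD-complete for every fixed rational $\beta\in(0,\beta_0]$.

*Proof:* On $\mathcal C$, the penalty changes $u_{mj}$ by at most $4\beta Y$. Choose $4\beta_0Y\le\min\{R^{-2},1-\alpha,1/8\}$. The factors in (3) remain positive, and (6) holds with $5Y/4$ in place of $Y$. So the subiterates stay in $\mathcal C$, and the proof of Lemma 1(ii) applies. In Lemma 4, each $u_m$ gains a term of size at most $R^{-2}$, which changes only the constants in the estimates. Lemma 5 is unaffected. ∎

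## Appendix C

This appendix treats the remaining cases.

*Theorem 2:* Fix a scanner and $\alpha$. Suppose that one of the following holds:

(i) $\alpha=0$ and the efficiencies are uniform;

(ii) $\alpha=0$ and $V=1$;

(iii) $\alpha\in(0,1]$ and $MV=2$.

Then the cycles correspond one-to-one to the maximizers of an explicit concave function $\Psi$ on $\mathbb R_+^p$. For $0<\epsilon\le1$, projected gradient ascent on $\Psi$ yields an $\epsilon$-cycle in a number of steps polynomial in $p$, $Y$, and $1/\epsilon$.

*Proof:* In case (i), take $\Psi=\Phi/V$. In case (ii), take $\Psi=\sum_i(y_i\log l_i-l_i)/e_i$. In both cases $g^0=\nabla\Psi$, so (5) is the optimality condition with tolerance $\epsilon$.

In case (iii), use the variable $\mu=\lambda^{(1)}$, which has the same support as $\lambda$. A subiteration multiplies the pixels of a line with sum $s$ by

$$b_i(s)=1-\alpha+\frac{\alpha y_i}{r_i+e_is}.$$

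The new sum $k_i(s)=sb_i(s)$ has derivative $1-\alpha+\alpha y_ir_i/(r_i+e_is)^2>0$. Thus $\lambda$ can be recovered from $\mu$. Put $\psi_i=\log b_i\circ k_i^{-1}$ for $i\in S_1$, and $\psi_i=\log b_i$ for $i\in S_2$. These functions decrease, and

$$\log\big(1+\alpha g_j^\alpha(\lambda)\big)=\sum_{i\ni j}\psi_i\Big(\sum_{j'\in i}\mu_{j'}\Big). \tag{17}$$

Let $\tilde\psi_i=\max\{\psi_i,-\log4Y\}$. For $\alpha=1$ and $i\in S_1$, $\psi_i$ tends to $-\infty$ at the end of its bounded domain, and we extend $\tilde\psi_i$ by its constant value. Since $|b_i'|\le2k_i'$ and $|b_i'|\le2b_i$, each $\tilde\psi_i$ is $8Y$-Lipschitz. Define the concave function

$$\Psi(\mu)=\sum_i\int_0^{\sum_{j\in i}\mu_j}\tilde\psi_i(s)\,ds .$$

We have $\psi_i(0)\ge-\log Y$ and $\psi_i\le\log Y$. So a line on which the truncation is active contains a positive pixel, and at that pixel $\partial\Psi/\partial\mu_j\le-\log4$. The same bound holds for (17) where it is defined. The truncation is therefore inactive at every cycle, and at every point satisfying the optimality conditions of $\Psi$ with tolerance at most $1/2$. By (17), cycles correspond to maximizers, and tolerance $\alpha\epsilon/2$ gives an $\epsilon$-cycle.

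In all three cases, $\nabla\Psi$ has a Lipschitz constant $\Lambda$ polynomial in $p$ and $Y$. A partial derivative of $\Psi$ is nonpositive when its variable is at least $Y$, so $\max\Psi-\Psi(0)$ is also polynomially bounded. The step $\mu^+=[\mu+\nabla\Psi(\mu)/\Lambda]_+$ increases $\Psi$ by at least $\Lambda\|\mu^+-\mu\|^2/2$. The point $\mu^+$ satisfies the optimality conditions with tolerance $2\Lambda\|\mu^+-\mu\|$. Starting from zero, the required tolerance is thus reached in polynomially many steps. ∎

## Appendix D

This appendix shows that relaxed OS-EM can fail to converge. Lemma 6 is a standard type of avoidance result (cf. [20]), and we include a direct proof.

*Lemma 6:* Suppose that, at every cycle for $\alpha=0$, the Jacobian of $\lambda\mapsto\operatorname{diag}(\lambda)g^0(\lambda)$ has an eigenvalue with positive real part. Then, for each relaxed stepsize sequence, the positive starting images from which (3) converges form a Lebesgue null set.

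*Proof:* Let $J$ be this Jacobian at a cycle $\lambda^*$. Choose $\nu>0$ below the largest real part of its eigenvalues and different from all their real parts. Solve a Lyapunov equation on each of the stable and unstable subspaces of $J-\nu I$. This gives a quadratic form $Q(\Delta)=\Delta'P\Delta$, positive at some vector $\Delta_0$, with

$$P(J-\nu I)+(J-\nu I)'P\succeq I.$$

The Jacobian of $T_\alpha$ is $I+\alpha(J+o(1))$ as $(\alpha,\lambda)\to(0,\lambda^*)$. So there is a compact convex neighborhood $\mathcal N$ of $\lambda^*$ in the orthant such that, for small $\alpha$,

$$Q\big(T_\alpha(\lambda)-T_\alpha(\tilde\lambda)\big)\ge(1+2\nu\alpha)\,Q(\lambda-\tilde\lambda),\qquad\lambda,\tilde\lambda\in\mathcal N.$$

For large $n$, consider the closed set of states at time $n$ whose orbits stay in $\mathcal N$. Since $\sum_n\alpha_n=\infty$, no two of these states differ by a nonzero multiple of $\Delta_0$. The set is therefore null by Fubini's theorem.

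Each $T_\alpha$ is analytic, and its Jacobian at zero is a positive diagonal matrix. Hence it is a local diffeomorphism almost everywhere, and preimages of null sets are null. By Lemma 1(i), any limit of the iterates is a cycle. Cover the cycles by the relative interiors of countably many such neighborhoods, and take the union of the resulting null sets over these neighborhoods and over $n$. ∎

*Theorem 3:* For every scanner with $V\ge2$ and every $\sigma>0$, there is an instance with efficiencies in $[1,1+\sigma]$ that has the following property. For every sequence $\alpha_n\in(0,1]$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, the iterates (3) fail to converge from almost every positive starting image.

*Proof:* Use Case III with the game

$$\phi_1=x_1-3x_2+1,\qquad\phi_2=3x_1+x_2-2.$$

At a $0$-equilibrium, (7) gives the implications

$$\phi_1>0\ \Rightarrow\ \phi_2>0\ \Rightarrow\ \phi_1<0\ \Rightarrow\ \phi_2<0\ \Rightarrow\ \phi_1>0.$$

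Hence $\phi=0$ and $x=(\frac12,\frac12)$. By compactness, we can choose $\delta\le1/10$ so that all $\delta$-equilibria lie in $[\frac14,\frac34]^2$. By Lemma 5, every nonnegative solution of (14) is then positive at every live pixel.

Let $\lambda^\circ$ have ring values $\frac12$ and coupler values $(Z-K/2,\ Z+K/2,\ Z-\gamma K/2)$. All residuals vanish there, so $F(\lambda^\circ)=0$. There is no other zero of $F$: the line through two zeros would contain a nonnegative zero on the boundary of the orthant. By Lemma 4 and (16), all cycles therefore tend uniformly to $\lambda^\circ$ as $R\to\infty$.

At a cycle, the Jacobian in Lemma 6 is block triangular, since the dead pixels are zero. Its live block is $\operatorname{diag}(\lambda)\nabla g^0$, since the live growth rates vanish. Differentiating (2) with the data (13) shows that $VR$ times this block tends to

$$J^\circ=\operatorname{diag}(\lambda^\circ)\nabla F.$$

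It suffices to show that $J^\circ$ has an eigenvalue with positive real part.

We use the following fact twice. Suppose that the kernel and range of $J_1$ are complementary, and let $\Pi$ project onto the kernel along the range. Then every eigenvalue of the compression $\Pi J_0|_{\ker J_1}$ is a limit of eigenvalues of $J_0+tJ_1$ as $t\to\infty$. Indeed, $t^{-\operatorname{rank}J_1}\det(sI-J_0-tJ_1)$ tends to a nonzero multiple of the characteristic polynomial of the compression, and Hurwitz's theorem applies.

First take $t=W$. The coefficient of $W$ in $J^\circ$ is symmetric. Its kernel consists of the perturbations that equal $(-1)^jX_k$ on ring $k$ and are arbitrary on the couplers. The projection takes the alternating average on each ring. The compression $\hat J$ thus has components

$$\frac1{4L}\sum_{j\in\text{ring }k}(-1)^j\,\mathrm dF_j\quad\text{for ring }k,\qquad\lambda_j^\circ\,\mathrm dF_j\quad\text{for a coupler pixel }j,$$

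where $\mathrm dF$ is the linear part of $F$.

Next take $t=Z$. The coefficient of $Z$ in $\hat J$ has zero ring components and coupler components $\mathrm dF_j$. Since $C$ is invertible, its range is the space of coupler coordinates. Its kernel is the complementary space on which $\mathrm dF_j=0$ at all coupler pixels, and this space is parameterized by $X$. By the linear part of Lemma 2 with $\iota=0$, the compression is $\kappa B/(4L)$.

The eigenvalues of $B$ are $1\pm3\sqrt{-1}$. Choosing $Z$, then $W$, and then $R$ large makes every cycle satisfy the hypothesis of Lemma 6. ∎
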